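# On the Cost of Unknown Returns in the Transportation Problem with Bidirectional Flows

Claude

*Autonomous unpublished manuscript*

Integrated models with bidirectional flows usually take both the customer's demands and its returns as known. We ask how much is lost when only the demands are known. The setting is the single-product, single-customer transportation problem of Lei, Zhong, and Chaovalitwongse (2009) over any number of periods, with time-invariant costs, ample supply, and unlimited storage. Suppose that a truck holds one period's flow plus about 1.07 economic order quantities. Then the best worst-case ratio between the cost of a deterministic policy and the cost with full information is exactly $p^3=2.3247\ldots$, where $p$ is the real root of $p^3=p+1$. Without deliveries the ratio for uncapacitated trucks is 2, so a perfectly known forward flow makes the unknown reverse flow harder to handle. For arbitrary truck capacities we place the ratio between $p^3$ and $2.6181$. The lower bound survives any fixed advance notice of the returns.

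*Key words:* bidirectional flows; product returns; lot sizing; competitive analysis

## 1. Introduction

When one truck delivers new products and collects used ones, each trip serves two flows. Lei et al. (2009) schedule such trips for a medical equipment leasing network and analyze a two-period subproblem with one customer. They treat returns as predictable, and they point out that this may fail in other applications. In this paper, we extend their subproblem to a long horizon, keep the demands known, and let the returns be revealed period by period. We determine the worst-case value of the missing forecast.

Each flow alone is well understood. Known demands give a classical lot-sizing problem. Unknown returns with uncapacitated trucks give the acknowledgment problem of Dooly et al. (2001). Its best ratio is 2 for deterministic policies and $e/(e-1)$ for randomized ones (Karlin et al. 2003). Together the flows create a new difficulty. A delivery must be sized today, but returns may force a trip tomorrow that would have carried it for free.

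Several streams of research are related. Chen et al. (2007) schedule vessels with known bidirectional flows, and Huynh et al. (2016) study random returns under a cyclic delivery schedule. Van den Heuvel and Wagelmans (2010) prove a lower bound of 2 for a class of online lot-sizing heuristics with a forward flow only. The closest work is on online lot sizing with holding and delay costs, introduced by Moseley et al. (2025), who obtain ratio 3 for a single item. Azar and Lewkowicz (2025) and Shmoys et al. (2026) allow each request its own cost functions, a model that contains our problem with uncapacitated trucks. For a single item, Shmoys et al. obtain ratio $(3+\sqrt5)/2\approx2.618$. We know of no earlier lower bound above 2 for a single item. The bound 2.754 of Bienkowski et al. (2014) needs many items with separate ordering costs.

We close the gap between 2 and 2.618 for bidirectional flows under condition (2) below, which includes uncapacitated trucks. We give a deterministic policy with ratio $p^3\approx2.3247$ and prove that none does better. The lower bound holds for every truck capacity. It also applies to single-item online lot sizing with request-specific holding and delay costs.

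Two ingredients are borrowed. The timer that triggers a pickup, and the bursts of returns in our lower bound, are adapted from Dooly et al. (2001). Limiting early deliveries by a cost budget appears in Moseley et al. (2025). The new elements are the rule that sizes each delivery according to the quantity just collected, its analysis, and the demand pattern that makes the bursts more damaging.

In §2, we define the problem and the policy. In §3, we prove the upper bounds. Matching instances are constructed in §4, and open questions are given in §5.

## 2. Problem Definition and Solution Approach

A distribution center with ample supply serves one customer with unlimited storage. In period $t$, the customer demands $d_t\ge0$ new units and releases $r_t\ge0$ used units. A round trip costs $f>0$ and carries at most $c$ units in each direction. Holding a unit at the customer costs $h>0$ per period.

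Let $Z_t$ be the number of trips, $X_t$ and $Y_t$ the quantities delivered and collected, and $U_t$ and $V_t$ the ending inventories. With full information, the problem is

$$
\begin{aligned}
(P_T)\qquad G^*=\min\ &\sum_{t=1}^T\big[fZ_t+h(U_t+V_t)\big]\\
\text{subject to }\ &X_t\le cZ_t,\qquad Y_t\le cZ_t,\\
&U_t=U_{t-1}+X_t-d_t,\qquad V_t=V_{t-1}+r_t-Y_t,\\
&U_0=V_0=U_T=V_T=0,\\
&Z_t\text{ integer, all variables nonnegative.}
\end{aligned}
$$

A *policy* is deterministic. It knows $T$ and all the demands, and it learns $r_t$ at the start of period $t$. It has *ratio* $\alpha$ if its cost is at most $\alpha G^*$ for all horizons, demands, and returns under consideration.

Let $p=1.3247\ldots$ be the real root of $p^3=p+1$, known as the plastic number. Define

$$\rho=p^3,\quad \tau=p^{-1}\approx0.755,\quad \gamma=p^{-2}\approx0.570,\quad \xi=p^{-4}\approx0.325,\quad \kappa=p^{-5}\approx0.245 .$$

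We use the following identities without further comment:

$$\rho=1+p=1+\tau+\gamma,\qquad \xi+\kappa=\gamma,\qquad \tau+\kappa=\gamma+p\xi=1,\qquad 1+\xi=\rho\gamma=p. \tag{1}$$

The *small-load condition* is that, for some $\delta>0$,

$$d_t,r_t\le\delta\ \text{ for all }t,\qquad c\ge\delta+2\sqrt{\gamma\delta f/h}. \tag{2}$$

The last term is about 1.07 times the economic order quantity $\sqrt{2\delta f/h}$. For small $\delta$, condition (2) is compatible with the assumption $f>ch$ of Lei et al. (2009).

From now on, costs are measured in units of $f$ and quantities in units of $f/h$, so that $f=h=1$. In describing the policy, we append fictitious demands $d_t=\delta$ for $t>T$. Let $D_t=d_1+\dots+d_t$. Label the demanded units by their *level* $y\ge0$. Unit $y$ is due in period

$$e(y)=\min\{t:D_t>y\}.$$

### Delivery Plans

A *plan* is computed from a level $y_0$ and a time $a\le e(y_0)$, called its *anchor*. Put

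$$v=\min_{y\ge y_0}\Big\{y+\frac{\gamma}{e(y)-a}\Big\},$$

where $\gamma/0=\infty$. Let $w$ be the largest minimizer, and set $\ell=e(w)-a>0$ and $g=w+\xi/\ell$. Then

$$\ell(g-w)=\xi,\qquad \ell(v-g)=\kappa,\qquad (e(y)-a)(v-y)\le\gamma\ \text{ for all }y\ge y_0. \tag{3}$$

Thus $v$ is the highest level that can be delivered at time $a$ without any single later trip being able to save more than $\gamma$ in holding cost.

Let $v',w',\ell',g'$ be the same quantities computed from the anchor $e(g)$ and the level $g$. Since $e(w')>e(g)$, we have $w'>g$. The *target* $u$ of the plan is the largest maximizer of

$$\varphi(y)=(e(y)-a)(g'-y)\qquad\text{over } g\le y\le\min\{v,w'\}.$$

These extrema exist, because on each step of $e$ the best point is the left endpoint.

### The Policy

We let time run continuously through $[1,T+1)$, with demands and returns occurring at integer times. A *timer* records the holding cost incurred on returns since the last trip. Every trip collects all waiting returns; let $q$ be their quantity. The trip then computes a new plan and raises cumulative deliveries to its target. Below, $g$ and $u$ belong to the plan currently in force, and initially $g=u=0$.

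- **Return trip.** When the timer reaches $\tau$, at time $t$, make a trip with $a=t-\tau/q$ and $y_0=D_{\lceil t\rceil-1}$.
- **Demand trip.** At an integer time $t$, as long as $u<D_t$, make a trip with $a=\max\{e(g),\,t-\tau/q\}$ and $y_0=u$. Here $\tau/0=\infty$.

At an integer time, the returns are released first, then a return trip is made if one is due, and then the demand trips are made. A demand trip therefore takes place at time $e(u)$. A trip is called *light* if $a=t-\tau/q$. Every return trip is light.

To obtain a solution of $P_T$, we make three adjustments. Fictitious units are not shipped. If returns remain at time $T+1$, one *final trip* collects them in period $T$. A return trip at a noninteger time $t$, which can be foreseen at time $\lfloor t\rfloor$, is made in period $\lfloor t\rfloor$. Lemma 3 shows that such a trip delivers no more than it collects, so moving it does not increase the cost. It is therefore enough to bound the cost incurred in $[1,T+1)$ plus that of the final trip.

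## 3. Analysis for the Bound on the Cost Ratio

We begin with two properties of plans. The first follows from the usual argument for monotone optimizers (Topkis 1978).

**Lemma 1.** *The quantities $v,w,g,v',w',g'$, and $u$ are nondecreasing in $(a,y_0)$.*

**Proof.** Let $\hat a\ge a$ and $\hat y_0\ge y_0$, and mark the second plan by hats. Clearly $\hat v\ge v$.

Suppose that $\hat w<w$. Then both points are admissible in both minimizations. The difference $\gamma/(e(y)-\hat a)-\gamma/(e(y)-a)$ of the two objectives is nonincreasing for $y\ge\hat w$. Hence $w$ is at least as good as $\hat w$ in the second minimization, contradicting the choice of $\hat w$.

Since $g=(1-\gamma)w+\gamma v$, it is monotone too, and so are the primed quantities. Finally, both endpoints of the range of $u$ are monotone, and

$$\hat\varphi(y)-\varphi(y)=(\hat g'-g')\,e(y)+(\hat a-a)\,y+\text{constant}$$

is nondecreasing. The same argument now excludes $\hat u<u$. ∎

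The next lemma will pay for the demand trips. For a given plan and $y\ge u$, define

$$I(y)=\int_w^y(e(z)-a)\,dz,\qquad \Delta(y)=(e(u)-a)(y-u),\qquad \Lambda(y)=(e(y)-e(u))(v'-y)^+ .$$

**Lemma 2.** *Every plan satisfies the following.*

(a) $p\,\ell\,(g'-w)+\varphi(u)\ge1$.

(b) *For $y\ge u$, we have $\Lambda(y)\le\gamma$ and $pI(y)+\Delta(y)\ge1+\Lambda(y)-\gamma$.*

**Proof.** (a) If $g'\ge v$, the first term is at least $p\gamma=\tau$, and $\varphi(u)\ge\varphi(g)\ge\ell(v-g)=\kappa$. The sum is at least 1.

If $g'<v$, then $w'$ lies in the range of $u$, so

$$\varphi(u)\ge\varphi(w')\ge(\ell+\ell')\,\xi/\ell'.$$

By Lemma 1, $v-g'\le v'-g'=\kappa/\ell'$. The first term is therefore at least $\tau-p\kappa\ell/\ell'=\tau-\xi\ell/\ell'$. The sum is at least $\tau+\xi>1$.

(b) Applying (3) to the primed quantities gives

$$(e(y)-e(g))(v'-y)\le\gamma\quad\text{for }y\ge g,\ \text{ with equality at }y=w'. \tag{4}$$

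Hence $\Lambda(y)\le\gamma$. The second claim is equivalent to

$$\Lambda(y)-\Delta(y)\le p\,(I(y)-\xi). \tag{5}$$

It holds for $y\ge v'$, since then $\Lambda(y)=0$ and $I(y)\ge\ell(g-w)=\xi$.

For $u\le y\le v'$, the left side of (5) equals $F(y)-F(u)$, where

$$F(y)=(e(y)-a)(v'-y)=\varphi(y)+(e(y)-a)(v'-g').$$

By (4), $F(y)\le F(w')$ for $w'\le y\le v'$. Since $I$ is increasing, we may assume that $u\le y\le w'$.

*Case 1. $y\ge v$.* Here $I(y)\ge\gamma$, so the right side of (5) is at least $p\kappa=\xi$. Since $\varphi(u)\ge\varphi(g)$ and $e(u)\ge e(g)$, we have $F(u)\ge F(g)$. Thus

$$F(y)-F(u)\le F(y)-F(g)=(e(y)-e(g))(v'-y)-(e(g)-a)(y-g)\le\gamma-\kappa=\xi .$$

*Case 2. $y<v$.* Now $\varphi(y)\le\varphi(u)$, which says that $(e(y)-e(u))(g'-y)\le\Delta(y)$. Also,

$$v'-g'=\kappa/\ell'\le\xi/\ell'=g'-w'\le g'-y.$$

Therefore

$$F(y)-F(u)\le(e(y)-e(u))(v'-g')\le\Delta(y)\le I(y)-\xi,$$

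and (5) follows. ∎

**Lemma 3.** *The trips of the policy have the following properties.*

(a) *A trip at time $t$ has $a\le t\le e(y_0)$ and $q(t-a)\le\tau$. The values $a$, $y_0$, and $u$ never decrease from one trip to the next, and there are finitely many trips.*

(b) *A light trip delivers at most $q$. Any other trip, except possibly the very first, raises cumulative deliveries to at most the value $v'$ of the preceding plan.*

(c) *Under (2), no trip carries more than $c$ in either direction.*

**Proof.** (a) The two inequalities follow from the definitions. If a return trip at time $t$ follows a trip at time $t^-$, then $q(t-t^-)\ge\tau$. Its anchor is thus at least $t^-$, and its level $D_{\lceil t\rceil-1}$ is at least the previous level $y_0$. For a demand trip, the anchor is at least the integer $e(g)$, which exceeds the previous anchor, and the level $u$ exceeds the previous level. Lemma 1 now shows that targets do not decrease. There are at most $T$ demand trips, and at most one return trip in each interval $(k,k+1]$.

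(b) Cumulative deliveries before a trip are at least $y_0$, so the trip delivers at most $v-y_0$. For a light trip, (3) gives

$$v-y_0\le\gamma/(t-a)=\gamma q/\tau\le q.$$

Any other trip has anchor $e(g)$ and level $u\in[g,w']$, taken from the preceding plan. Its value $v$ is therefore the preceding $v'$.

(c) Put $y=y_0+\delta+\sqrt{\gamma\delta}$. At most $\delta$ units are due per period, so $e(y)-a\ge e(y)-e(y_0)\ge\sqrt{\gamma/\delta}$. Hence $v-y_0\le\delta+2\sqrt{\gamma\delta}\le c$.

Among the waiting returns, the $x$th most recent unit has waited at least $x/\delta-1$. If $q>\delta$, the timer is thus at least $(q-\delta)^2/(2\delta)$. It never exceeds $\tau$, so $q\le\delta+\sqrt{2\tau\delta}\le c$. This also covers the final trip. ∎

We now compare the policy with an optimal solution. Let $b<s$ be consecutive periods in which that solution makes trips, with $s=T+1$ after its last trip. Put $y=D_{s-1}$, so that $e(y)\ge s$. In periods $b,\dots,s-1$, the optimal solution pays at least $1+H+R$, where

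$$H=\int_{D_{b-1}}^{y}(e(z)-b)\,dz,\qquad R=\sum_{b<k<s}r_k(s-k).$$

For an integer time $k$, let $\omega(k)$ be the timer before any trip at time $k$. Let $\chi(k)=1$ if the last trip before time $k$ has a plan with $e(g)<k$, or equivalently $g<D_{k-1}$. Otherwise, or if there is no such trip, let $\chi(k)=0$. Define the potential

$$\Phi(k)=\xi\,\omega(k)+\kappa\,\chi(k),\qquad\text{so that }\ 0\le\Phi(k)\le2\kappa<1 .$$

**Lemma 4.** *The cost $C$ that the policy incurs in $[b,s)$ satisfies*

$$C+\Phi(s)\le\Phi(b)+\rho(1+H+R). \tag{6}$$

*If the policy makes no trip in $[b,s)$, then (6) remains true with $\Phi(s)$ replaced by 1.*

**Proof.** Let $A(z)$ be the time at which the policy delivers unit $z$. Its holding cost on new units in $[b,s)$ is $H-S+L$, where

$$S=\int_{D_{b-1}}^{y}(A(z)-b)^+dz,\qquad L=\int_{z\ge y,\ A(z)<s}\big(s-\max\{b,A(z)\}\big)\,dz .$$

Every plan made before time $s$ has $y_0\le y$. By (3), it satisfies

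$$(s-a)(u-y)^+\le\gamma. \tag{7}$$

Suppose first that there is no trip in $[b,s)$. The plan in force, if any, has $a<b$, so $L\le\gamma$ by (7). The returns cost at most $\tau$. Hence $C+1\le H+\gamma+\tau+1=H+\rho$, as required.

Now let the trips in $[b,s)$ occur at times $t_1\le\dots\le t_n$, with collected quantities $q_i$ and timer values $\omega_i$. Let $N$ be the number of demand trips among trips $2,\dots,n$.

*Step 1. Accounting for the returns.* Write $q_1=q^-+q^+$, where $q^-$ was released by time $b$ and $q^+$ later. Put $\sigma=q^-(t_1-b)$, and let $\omega^+$ be the holding cost of $q^+$ up to time $t_1$. Then $\omega_1=\omega(b)+\sigma+\omega^+\le\tau$. Define

$$\Omega=\omega^++\sum_{i\ge2}\omega_i+\omega(s),\qquad K=q^+(s-t_1)+\sum_{i\ge2}q_i(s-t_i).$$

The policy pays $\sigma+\Omega$ for holding returns, whereas $R=\Omega+K$. Each return trip has $p\,\omega_i=1$, and $p\,\omega(s)\ge\xi\,\omega(s)$. Thus (6) follows from

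$$N+L+\kappa\chi(s)\le pH+S+K+B,\qquad\text{where } B=\gamma+\tau-\sigma+p\,\omega^++\Phi(b). \tag{8}$$

*Step 2. A bound on $B$.* Let $a$ be the anchor of trip 1. Set $\lambda=1$ if $a\ge b$, and $\lambda=(t_1-b)/(t_1-a)$ otherwise. We claim that

$$B\ge\gamma+1-\lambda. \tag{9}$$

This is clear if $a\ge b$, because $\sigma\le\tau$. If $a<b$, then $\sigma\le\lambda q_1(t_1-a)\le\lambda\tau$, and there are two possibilities.

If trip 1 is a return trip, then $\omega(b)+\omega^+=\tau-\sigma$. Hence

$$B\ge\gamma+(1+\xi)(\tau-\sigma)\ge\gamma+1-\lambda.$$

If trip 1 is a demand trip, it is not the policy's first trip, since the anchor would then be $t_1\ge b$. The preceding plan has $e(g)\le a<b$. Hence $\chi(b)=1$ and $B\ge\gamma+\tau(1-\lambda)+\kappa\ge\gamma+1-\lambda$.

*Step 3. Paying for the demand trips.* For $j=1,\dots,N$, give the index $j$ to the plan in force just before the $j$th demand trip among trips $2,\dots,n$. Give the index $N+1$ to the plan of trip $n$. Then $u_j<y$ for $j\le N$, and $y\le u_{N+1}$. Lemmas 1 and 3 give

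$$a_{j+1}\ge e(g_j)\ge e(w_j)\ge t_1,\qquad u_{j+1}\ge g_{j+1}\ge g'_j\qquad(j\le N).$$

Put $\lambda_1=\lambda$ and $\lambda_j=1$ for $j\ge2$. For every time $t\ge\max\{t_1,a_j\}$,

$$t-\max\{b,a_j\}\ge\lambda_j(t-a_j). \tag{10}$$

This is immediate if $a_j\ge b$. Otherwise $j=1$ and $a\le a_1<b$, and then $t-b\ge\lambda(t-a)\ge\lambda(t-a_1)$.

View $H$ as the area of the region $\{(t,z):b\le t<e(z),\ 0\le z<y\}$. Let $H_j$ be the area of its part with $\max\{b,a_j\}\le t<e(w_j)$. These parts are disjoint, and (10) gives

$$H_j\ge\lambda_j\ell_j(y-w_j)^+\qquad(j\le N+1).$$

For $j\le N$, the units above $u_j$ are delivered at time $e(u_j)$ or later. Hence $S\ge S_1+\dots+S_N$, where

$$S_j=(e(u_j)-b)\big(\min\{y,u_{j+1}\}-u_j\big)\ge\lambda_j(e(u_j)-a_j)\big(\min\{y,u_{j+1}\}-u_j\big).$$

Lemma 2(a) now yields

$$pH_j+S_j\ge\lambda_j\qquad\text{whenever } j\le N\text{ and } y\ge g'_j. \tag{11}$$

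In particular, (11) applies to every $j<N$. If $\chi(s)=1$, then $y>g_{N+1}$, so (11) applies to every $j\le N$, and in addition

$$H_{N+1}\ge\lambda_{N+1}\,\xi. \tag{12}$$

*Step 4. Completing the proof of (8).* By Lemma 3(b), a light trip $i\ge2$ contributes at most $q_i(s-t_i)$ to $L$. This is its own term in $K$. We consider two cases.

*Case 1. $N\ge1$.* Since $u_N<y$, only the last demand trip and the return trips after it contribute to $L$. If that demand trip is not light, Lemma 3(b) bounds its contribution by $(s-e(u_N))(v'_N-y)^+\le\Lambda_N(y)$. Therefore

$$L\le K+\Lambda_N(y)\le K+\gamma .$$

If $\chi(s)=1$, then (11) and (12) give $pH+S\ge N-1+\lambda+p\xi$. Since $p\xi\ge\kappa$, (8) follows from (9).

If $\chi(s)=0$, consider the part of $H$ with $t\ge\max\{b,a_N\}$. It is disjoint from the parts $H_1,\dots,H_{N-1}$, and its area is at least $\lambda_NI_N(y)$ by (10). Also, $S_N\ge\lambda_N\Delta_N(y)$. By Lemma 2(b),

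$$\lambda_N\big(pI_N(y)+\Delta_N(y)\big)\ge\lambda_N\big(1+\Lambda_N(y)-\gamma\big)\ge\lambda_N+\Lambda_N(y)-\gamma .$$

Adding (11) for $j<N$ gives $pH+S\ge N-1+\lambda+\Lambda_N(y)-\gamma$. Again (8) follows from (9).

*Case 2. $N=0$.* If $\chi(s)=1$, then (12) gives $pH+1-\lambda\ge p\xi\ge\kappa$. By (9), it therefore suffices to show that $L\le\gamma+K$.

Trips $2,\dots,n$ are light. Let $m$ and $m'$ be the quantities above level $y$ that have been delivered just before and just after trip 1. They contribute

$$L_1=m(t_1-b)+m'(s-t_1)$$

to $L$, and we must show that $L_1\le\gamma+q^+(s-t_1)$. By (7), $m\le\gamma/(s-b)$ and $m'\le\gamma/(s-a)$.

If $a\le b$, both $m$ and $m'$ are at most $\gamma/(s-b)$, so $L_1\le\gamma$. If trip 1 is a demand trip, then $m=0$, and $L_1\le\gamma$ because $a\le t_1$.

In the remaining case, trip 1 is a return trip with $b<a<t_1$. Then $q_1=\tau/(t_1-a)$ and $q^-\le\tau/(t_1-b)$, so

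$$
\begin{aligned}
L_1&\le\gamma+\gamma(s-t_1)\Big(\frac1{s-a}-\frac1{s-b}\Big)\\
&\le\gamma+\gamma(s-t_1)\Big(\frac1{t_1-a}-\frac1{t_1-b}\Big)
\le\gamma+\frac{\gamma}{\tau}\,q^+(s-t_1).
\end{aligned}
$$

Since $\gamma<\tau$, this completes the proof. ∎

**Proposition 1.** *Under the small-load condition (2), the policy is feasible for $P_T$ and costs at most $\rho\,G^*$.*

**Proof.** Feasibility follows from Lemma 3(c). If there is no flow, both costs are zero. Otherwise, let $b_1$ be the first period in which the optimal solution makes a trip.

No demand is due before $b_1$. The policy therefore makes only return trips in $[1,b_1)$, say $n$ of them, and $\chi(b_1)=0$. Put $K=\sum_iq_i(b_1-t_i)$ over these trips. Before period $b_1$, the optimal solution pays at least $R_0=n\tau+\omega(b_1)+K$ for holding returns. By Lemma 3(b), the policy pays at most $n(1+\tau)+\omega(b_1)+K$. Since $1+\tau=\rho\tau$, this cost plus $\Phi(b_1)$ is at most $\rho R_0$.

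Add (6) over all consecutive pairs $b<s$. The potentials cancel, and the cost incurred in $[1,T+1)$ is at most $\rho G^*$.

It remains to pay for the final trip, if there is one. No return is released after the last trip of the optimal solution, in period $b$ say. If returns remain at time $T+1$, the policy has made no trip in $[b,T+1)$. The second statement of Lemma 4 then supplies the extra unit. ∎

The analysis extends to a few related situations. With uncapacitated trucks, it covers several products with different holding costs, and different holding costs for new and used units. One simply weights every quantity by its holding cost. With ample supply, it applies to several customers separately. When (2) fails, we have the following weaker bound.

**Proposition 2.** *For every capacity $c$, some policy has ratio $(3+\sqrt5)/2$.*

**Proof.** Let an optimal solution make $Z^*$ trips and pay $H^*$ and $R^*$ for holding new and used units. For the forward flow, follow an optimal solution of the instance without returns. This costs at most $Z^*+H^*$.

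Collect the returns on separate trips. Put $\tau_0=(\sqrt5-1)/2$, and reset the timer at each of these trips. Send a *full trip* whenever at least $c$ units are waiting. Otherwise, send a *timer trip*, which collects everything, when the timer reaches $\tau_0$. Let the process continue past time $T$ if necessary. Moving a trip from time $t$ to period $\min\{\lfloor t\rfloor,T\}$ does not increase the cost. If there are $n$ trips, the returns cost at most $(1+\tau_0)n$.

For each timer trip, consider the open time interval since the preceding trip, or since time 1. If the optimal solution holds at least as many returns as the policy throughout this interval, it pays at least $\tau_0$ there. There are at most $R^*/\tau_0$ such timer trips. For each other timer trip, choose a time in its interval at which the optimal solution holds fewer returns. Call these times $s_1<\dots<s_k$, and put $s_0=0$.

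The full trips in $(s_{i-1},s_i]$, say $n_i$ of them, carry only returns released after $s_{i-1}$. By time $s_i$, the optimal solution has collected more than the policy. Hence it collects more than $cn_i$ units in $(s_{i-1},s_i]$ and makes at least $n_i+1$ trips there. Similarly, after $s_k$ it makes at least as many trips as the policy makes full trips.

Thus $n\le Z^*+R^*/\tau_0$, and the total cost is at most

$$(2+\tau_0)Z^*+H^*+(1+1/\tau_0)R^*\le\tfrac{3+\sqrt5}{2}\,G^*. \qquad∎$$

## 4. Worst-Case Instances

We now show that $\rho$ cannot be improved. We allow the policy an advance notice of $\nu\ge0$ periods, meaning that it learns $r_t$ at the start of period $t-\nu$. Since the policy is deterministic, we may choose each return after seeing the decisions made before that return must be announced. The basic tool is a short burst of returns.

**Lemma 5.** *For every $\nu$ and $\varepsilon>0$, there is an integer $\beta$ with the following property. In any slot of $\beta$ consecutive periods, one can release returns of total quantity at most $\varepsilon$, none of them announced before the slot, such that for some $J\ge1$:*

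(a) *one trip in the slot can collect them all, at a trip and holding cost of $J$;*

(b) *the policy's trips in the slot, together with its holding cost on these returns in the slot, cost at least $\rho J-\gamma-2\varepsilon$.*

**Proof.** Choose integers $n\ge\max\{3,1/\varepsilon\}$ and $k\ge\max\{3\rho n/\varepsilon,\,(\nu+1)/\kappa\}$. Put $m_i=k^{n+1-i}$ and $\beta=\nu+5m_1$.

The $i$th return has size $1/m_i$ and is released in period $t_i$. The first is released in period $\nu+1$ of the slot. Suppose that the policy's first trip in or after period $t_i$ is in period $t_i+x_im_i$, with $x_i=\infty$ if there is none. If $i<n$ and $x_i<\tau-1/n$, release the next return $\nu+1$ periods after that trip. Otherwise stop, and let $j$ be the last index.

The total quantity is at most $2/k\le\varepsilon$. For $i<j$, we have $t_{i+1}-t_i\le\tau m_i+\kappa k\le m_i$. Hence period $t_j+2m_j$ lies in the slot. Also, $(t_j-t_i)/m_i\le x_i+3/k$ for $i<j$. A single trip in period $t_j$ therefore gives

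$$1\le J\le1+\sum_{i<j}x_i+3n/k .$$

For each $i<j$, the policy pays at least $1+x_i\ge\rho x_i+p/n$. For the last return, it pays at least $1+\min\{x_j,1\}$ within the slot. Either $x_j\ge\tau-1/n$, or $j=n$ and $(j-1)p/n\ge2p/3>\tau$. In both cases, its total is at least

$$\rho\sum_{i<j}x_i+1+\tau-\varepsilon\ \ge\ \rho J-\gamma-2\varepsilon. \qquad∎$$

A burst thus leaves the policy a margin of only $\gamma$. The demands constructed next use up that margin.

**Proposition 3.** *Fix any $c,f,h,\delta>0$ and any advance notice $\nu$. No policy has ratio below $\rho$ on the instances with $d_t,r_t\le\delta$, even if an additive constant is allowed.*

**Proof.** Take $0<\varepsilon<\min\{c,\delta,1/5\}$, let $n=\lceil1/\varepsilon\rceil$, and take $\beta$ from Lemma 5. The horizon consists of period 1 followed by $M$ stages.

Stage $i$ begins with a *gap* of $\Gamma_i$ periods without demand. The gap is followed by $n$ cells. Each cell is a slot of $\beta$ periods without demand, followed by one period with demand $\gamma/(n\Gamma_i)$. Choose $\Gamma_i\ge2^i/\varepsilon$ so large that the periods from 1 to the end of stage $i$, other than this gap, number at most $\varepsilon\Gamma_i$. These demands are fixed in advance, and their total is at most $\varepsilon$.

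Each stage will contain at most one burst. The reference solution makes one trip in period 1 and one trip for each burst, as in Lemma 5(a). A demand is delivered on the burst trip of its stage if that trip precedes it, at a holding cost of at most $\varepsilon\gamma/n$. Otherwise it is delivered in period 1, at a holding cost of at most $(1+\varepsilon)\gamma/n$. No load exceeds $\varepsilon<c$.

Let $O_i$ be the reference cost due to the demands and the burst of stage $i$. Let $C_i$ be the policy's cost during that stage.

*Case 1. The policy makes no trip in the gap and enters it with a stock of at least $\gamma/\Gamma_i$.* It pays at least $\gamma$ in the gap. Release a burst in the first slot. Then

$$C_i\ge\rho J-2\varepsilon,\qquad O_i\le J+\varepsilon\gamma .$$

*Case 2. Case 1 does not apply.* Release nothing until the policy makes a trip in the stage. It must do so by the last demand period. Suppose that $j$ of the stage's demands fall in periods before this trip, and put $z=j\gamma/n$. These demands were in stock throughout the gap, so the policy has paid at least $1+z$.

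*Case 2(a). $z\ge\xi$.* Release no burst. Then

$$C_i\ge1+\xi=\rho\gamma,\qquad O_i\le(1+\varepsilon)\gamma .$$

*Case 2(b). $z<\xi$.* Here $j<\gamma n$, so $j+2\le n$. Release a burst in the slot of cell $j+2$, which begins after the trip. Since $1-\gamma=p\xi\ge pz$,

$$C_i\ge1+z+\rho J-\gamma-2\varepsilon\ge\rho(z+J)-2\varepsilon,\qquad O_i\le J+z+2\varepsilon\gamma .$$

In every case, $C_i\ge1$ and $\rho O_i\le C_i+5\varepsilon$. The policy's total cost $C$ therefore satisfies

$$C\ge M,\qquad \rho\,G^*\le\rho+(1+5\varepsilon)\,C .$$

Since $M$ can be arbitrarily large and $\varepsilon$ arbitrarily small, the claim follows. ∎

The same instances apply to single-item online lot sizing in discrete time with request-specific holding and delay costs. A demand becomes a request that is known from the start and has a prohibitive delay cost. A return becomes a request that arrives on its due date and has a linear delay cost. The reference solution splits no request, so no deterministic algorithm for that problem has ratio below $2.3247$.

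## 5. Concluding Remarks

For the single-customer problem with known demands and unknown returns, Propositions 1 and 3 show that the best deterministic ratio is exactly $p^3$ under the small-load condition. By Proposition 3, a forecast of the returns over any fixed number of periods does not improve this worst case. The instances used for the lower bound have long horizons and highly uneven flows, so they do not indicate typical performance.

Several questions remain. When the small-load condition fails, we have shown only that the best ratio lies between $p^3$ and $(3+\sqrt5)/2$. We have not determined the best ratio for randomized policies. It would also be interesting to close the loop, so that the collected returns are refurbished and become the supply for later deliveries.
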